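\documentclass[aps,preprint]{revtex4-1}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Mixed equilibria of random two-action graphical games at large fixed degree: local and global interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large graphical games of bounded degree with uniform random payoffs typically have no pure Nash equilibrium, and in the worst case even a crude mixed equilibrium is PPAD-hard to find. We study mixed equilibria when each player has two actions and the payoffs are i.i.d.\ with a nondegenerate law on $[0,1]$. The graph is $K$-regular, where $K$ exceeds a constant that depends on this law but not on the accuracy. On a random regular graph with $N$ players, a randomized algorithm using $N(\log N)^{O(1)}$ real operations finds, with high probability, a profile in which every action played by every player is within $1/\log N$ of a best response. Up to a factor of two, this remains true under global interactions through the magnetization or the parity. On the infinite regular tree the construction gives an exact Nash equilibrium that is a factor of i.i.d., so local algorithms reach arbitrarily small expected regret on regular graphs of large girth. The required degree is very large, and small degrees are not treated.
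\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Economics, computer science and statistical physics share an interest in large populations of agents who each interact with a few others. The standard prediction for such a population is a Nash equilibrium, which always exists if the agents may randomize \cite{Nash}. The prediction is convincing only if an equilibrium can be found with reasonable effort, preferably by agents who talk only to their neighbors. Worst-case theory is discouraging on this point \cite{DGP,Rub,DFHM}, so one asks what happens in a typical game.

Ramezanpour, Realpe-Gomez and Zecchina \cite{RRZ} took up this question for two-action games with independent uniform payoffs on random regular graphs. They looked for efficient local algorithms based on the cavity method. They worked with pure strategies and observed that pure equilibria of this ensemble, even approximate ones, disappear as the number of players grows. They therefore planted a solution, and suggested that message passing should extend to mixed equilibria. For the unplanted ensemble, mixed equilibria are the only ones left to find.

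We prove that they can be approximated to any accuracy once the degree $K$ is a large constant. The algorithm runs in nearly linear time, and its error tends to zero with $N$ for all players at once. On the infinite tree it converges to an exact equilibrium that is a limit of local rules. The main point is that $K$ does not grow as the accuracy improves.

There are two obstacles. A player who mixes must be indifferent, so we must solve a nonlinear system with as many equations as unknowns, and no freedom is left over. Also, at fixed $K$ atypical neighborhoods occur with positive density. A mean field calculation ignores them and therefore stops at a positive error.

We let the strategies perform correlated Gaussian walks, generated by linear cavity equations. Each walk is nearly tangent to the indifference surface of each neighbor, and the correlations are tuned so that the curvature of the surface removes the remaining error. If a time $t$ is left, the error is of order $t^{3/2}$. The walk must then be tangent up to an angle of order $t$, and we show that this is possible after the speeds of the players have been balanced. Rare failures are repaired using the expansion of the graph.

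Section \ref{S2} reviews earlier work and defines the model. Section \ref{S3} states the results for local games and describes the algorithm. Section \ref{S4} adds global interactions, and Section \ref{S5} concludes. Appendix \ref{app} contains the remaining proofs.

\section{Related works and definitions}\label{S2}

Graphical games were introduced in Ref.~\cite{KLS}, with a dynamic program for trees. Its extension to loopy graphs \cite{OK} has no polynomial time guarantee. With two actions and in-degree $K$, finding an $\epsilon$-well-supported equilibrium is PPAD-complete for every $\epsilon<1-2/(2^K+1)$ \cite{DFHM}. Local approximations of equilibria are known under weak interactions \cite{HS,NT}. On nonamenable structures, measurable approximate equilibria can fail to exist \cite{ST}.

For random payoffs, Ref.~\cite{BVV} finds mixed equilibria of two-player games by searching over small supports. Ref.~\cite{DDM} shows that, for atomless payoffs, pure equilibria are exponentially unlikely at bounded degree. Simple learning rules often fail to converge in large random games \cite{GF,GBB}. We know of no published approximation scheme for the ensemble of Ref.~\cite{RRZ} at any fixed $K\ge3$.

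Our walk follows the incremental algorithms for spin glasses \cite{Sub,Mon}, whose increments can be viewed as stochastic controls \cite{HSS}. It also resembles the walks of discrepancy theory \cite{LM}. The closest work on sparse graphs is Ref.~\cite{EMS}, which builds on Gaussian waves \cite{CGHV} and has an error that vanishes as $K\to\infty$. Using the Hessian to reduce the residual of random equations is due to Montanari and Subag \cite{MS1,MS2}. For dense systems of moderate degree in $d$ variables, they solve $d-O(\sqrt{d\log d})$ equations. Our balancing is a variant of Sinkhorn's iteration \cite{Sin}. Our treatment of rare regions borrows from the algorithmic local lemma \cite{Beck} and from expander codes \cite{SS}.

Let $G$ be a $K$-regular graph on $N$ players, and let $\partial i$ be the set of neighbors of $i$. Actions are $\sigma_i=\pm1$. The payoffs $M_i(\sigma_i|\sigma_{\partial i})$ are i.i.d.\ with a fixed law on $[0,1]$ that is not a point mass. A mixed profile is described by the means $x_i\in[-1,1]$. The advantage of action $+1$ is
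\begin{equation}
F_i(x)=\sum_{\sigma_{\partial i}}\big[M_i(+1|\sigma_{\partial i})-M_i(-1|\sigma_{\partial i})\big]\prod_{j\in\partial i}\frac{1+\sigma_jx_j}{2}.
\end{equation}
The profile is an \emph{$\epsilon$-well-supported equilibrium} if, for every $i$, $x_i>-1$ implies $F_i\ge-\epsilon$ and $x_i<1$ implies $F_i\le\epsilon$. Every \emph{regret} $(|F_i|-x_iF_i)/2$ is then at most $\epsilon$. The case $\epsilon=0$ is a Nash equilibrium.

On the infinite tree we also give each player an independent uniform label. A profile is a \emph{factor of i.i.d.} if it is a measurable function of the payoffs and labels that commutes with the automorphisms of the tree. Running times count operations on real numbers, including elementary functions and Gaussian samples.

\section{Local graphical games}\label{S3}

\subsection{Rigorous results}

There is a constant $K_0$, depending only on the payoff law, such that the following statements hold for every fixed $K\ge K_0$.

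\textbf{Theorem (1)}:
\emph{Let $G$ be a uniformly random $K$-regular graph. A randomized algorithm using $N(\log N)^{O(1)}$ operations finds a $(1/\log N)$-well-supported equilibrium with probability tending to one as $N\to\infty$.}

\textbf{Theorem (2)}:
\emph{On the infinite $K$-regular tree there is a factor of i.i.d.\ that is almost surely an exact Nash equilibrium. Consequently, for every $\epsilon>0$ there is a randomized rule of finite radius $r$ such that, on every $K$-regular graph of girth greater than $2r+3$, each player has expected regret at most $\epsilon$.}

Throughout, $K$ is large. We write $Y\lesssim Z$ or $Y=O^*(Z)$ for $|Y|\le K^{o(1)}Z$, where $o(1)\to0$ as $K\to\infty$, uniformly in $N$, in the player and in the time parameters. An event holds with overwhelming probability (w.o.p.) if its failure probability decays faster than every power of $K$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For vectors indexed by players, $\|v\|_p^p=N^{-1}\sum_i|v_i|^p$. We fix
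\begin{equation}
p=10^5,\qquad \kappa=K^{-0.49},\qquad t_0=K^{-1.2}.
\end{equation}

\subsection{Random payoffs and random graphs}

Fixing the action of one neighbor turns a payoff table into a \emph{half-table}. For a table or half-table with $d\in\{K,K-1\}$ variables, $F$ is a positive constant multiple of
\begin{equation}
f(x)=\frac{1}{K2^{d/2}}\sum_\sigma\xi_\sigma\prod_j(1+\sigma_jx_j),
\end{equation}
and $|F|\le|f|$. The $\xi_\sigma$ are i.i.d., symmetric and bounded, with variance one. Write $g=\nabla f$ and $Q=\nabla^2f$, and let $Q_j$ be row $j$ of $Q$. Since $f$ is multilinear, $Q$ has zero diagonal.

We call $f$ \emph{$\gamma$-good} at $x$ if three conditions hold there:
\begin{itemize}
\item all entries of the vectors $g,Q_1,\dots,Q_d$ have absolute value at most $\gamma$;
\item their Gram matrix is entrywise within $\gamma$ of the identity;
\item $\sum_j|g_j|\ge(0.79-\gamma)\sqrt K$.
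\end{itemize}
Put $\theta(x)=e^{|x|^2/2}/\sqrt K$ and $\mathcal B=\{x:|x|^2\le\log K+1\}$.

\textbf{Lemma (1)}:
\emph{(a) W.o.p., $\|\nabla^kf(x)\|\lesssim\theta(x)$ for all $x\in\mathcal B$ and $1\le k\le4$.}

\emph{(b) Fix $x\in\mathcal B$ with $|x|_\infty\le\kappa$, and let $\theta=\theta(x)$. W.o.p., $|f(x)|\lesssim\kappa\theta$ and $f/\theta$ is $O^*(\kappa)$-good at $x$. Each $\sqrt Kg_j/\theta$ has variance $1+O^*(\kappa)$ and bounded subgaussian norm.}

The implicit factors in this lemma can be fixed as powers of $\log K$. Let $x^\circ$ be the vector with all entries $\sqrt{\log K/K}$. A table is \emph{typical} if it and its $2K$ half-tables satisfy (a), satisfy the w.o.p.\ conclusions of (b) at $x^\circ$, and complementary half-tables have gradients at $x^\circ$ with inner product at least $-1/2$. Complementary halves are independent, so a table is typical w.o.p.

With high probability the random regular graph has the following properties, which we assume from now on.
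\begin{itemize}
\item[(G1)] Its nontrivial eigenvalues have absolute value at most $3\sqrt K$.
\item[(G2)] Every set of $n\le K^{-200}N$ vertices spans at most $1.01n$ edges.
\item[(G3)] Every ball of radius $\frac15\log_KN$ contains at most one cycle. All but $\sqrt N$ balls of radius $(\log N)^{0.9}$ are trees.
\end{itemize}

The factor graph $\hat G$ has one \emph{factor} and one \emph{variable} for each player. Factor $i$ is joined to the variables $j\in\partial i$. In $G$ or $\hat G$, call a set $W$ \emph{closed} if each vertex $v\notin W$ has at most one neighbor from which $W$ can be reached by a path of length at most $3$ avoiding $v$. Length zero is allowed.

\textbf{Lemma (2)}:
\emph{In either graph, every set $\mathcal S$ of at most $K^{-210}N$ vertices lies in a closed set $W$, its hull, each of whose components $C$ satisfies $|C|\le10|C\cap\mathcal S|$. In $\hat G$, let $R$ be the set of factors within distance one of $W$, and let $\partial R$ be the set of their variables. Then:}
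\begin{itemize}
\item[(H1)] \emph{A factor outside $R$ has at most one variable in $\partial R$.}
\item[(H2)] \emph{A variable outside $W$ has at most one factor that lies in $R$ or contains another variable of $\partial R$.}
\item[(H3)] \emph{Each variable of $\partial R$ can be given one adjacent owner in $R$, so that each factor of $R$ owns all but at most two of its variables.}
\end{itemize}
\emph{The hull and the owners can be found in linear time.}

\subsection{Gaussian cavity equations}

Suppose each factor $i$ requests a covariance $B_iB_i^T$ for its variables, where $B_i$ has rows of unit length and positive diagonal. Put $\beta_{ij}=1-B_{i,jj}^2$, and assume that for some $\eta>0$
\begin{equation}\label{cap}
\sum_{i\in\partial j}\beta_{ij}\le1-\eta\qquad\text{for every variable }j.
\end{equation}
Draw independent centered Gaussians $\zeta_j$ and $b^0_{i\to j}$, with variances $1-\sum_i\beta_{ij}$ and $\beta_{ij}$, and iterate
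\begin{equation}\label{cav}
a^n_{j\to i}=\frac{1}{B_{i,jj}}\Big(\zeta_j+\sum_{i'\in\partial j\setminus i}b^n_{i'\to j}\Big),\qquad
b^{n+1}_{i\to j}=\sum_{k\in\partial i\setminus j}B_{i,jk}\,a^n_{k\to i}.
\end{equation}
After $L$ iterations put $X_j=\zeta_j+\sum_ib^L_{i\to j}$ and $a_i=(a^L_{j\to i})_{j\in\partial i}$.

\textbf{Lemma (3)}:
\emph{Suppose the ball of radius $2L+4$ around factor $i$ is a tree. Then $a_i$ is a standard Gaussian vector, and each coordinate of $X_{\partial i}-B_ia_i$ is a centered Gaussian of variance at most $2(1-\eta)^L$. For each $j\in\partial i$, the messages $a^L_{k\to i'}$ with $i'\in\partial j$ and $k\in\partial i'\setminus j$ are independent standard Gaussians.}

Each variable has a \emph{speed} $s_j>0$. A \emph{step at scale $t$} is the update
\begin{equation}\label{step}
x_j\leftarrow x_j+\sqrt\delta\,s_jX_j,\qquad t^{10}/2\le\delta\le t^{10},\qquad L=\lceil t^{-1.1}\rceil,
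\end{equation}
with fresh noise. It takes time $\delta$, and we choose $\delta$ to divide the duration of the walk.

We now describe the request of one factor. Let $S$ be the diagonal matrix of the speeds of its variables. When the entries of $Sg$ are small compared with its norm, there is a unique unit vector $u$ with small entries such that
\begin{equation}\label{udef}
u_j\sqrt{1-u_j^2}=c\,s_jg_j\qquad\text{for all $j$ and some }c>0.
\end{equation}
Let $\rho=\mathrm{diag}(\sqrt{1-u_j^2})$, and for a matrix $Y$ write $\hat Y=\rho^{-1}SYS\rho^{-1}$. Given a symmetric matrix $E$ with zero diagonal and $Eu=0$, the request is
\begin{equation}\label{Bdef}
B=\Lambda^{-1}\big(I-(1-\eta)uu^T+E\big),
\end{equation}
where the diagonal matrix $\Lambda$ normalizes the rows.

\textbf{Lemma (4)}:
\emph{Suppose $|u|_\infty$, $\eta$, $\|E\|$ and all $|\log s_j|$ are $o(1)$. Put $\chi=\eta^2+\|E\|^2$. Then}
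\begin{gather}
1-B_{jj}^2\le(1-\eta)^2u_j^2+2\|E\|^2,\label{load}\\
|B^TSg|\lesssim(\eta+\chi)|g|.\label{noise}
\end{gather}
\emph{For every symmetric $Y$ with zero diagonal,}
\begin{equation}\label{drift}
\tfrac12\langle Y,SBB^TS\rangle=-\tfrac12u^T\hat Yu+\langle\hat Y,E\rangle
+O\Big(\|Y\|\big(\chi+\chi\sqrt K\|E\|_F+\|E\|_F^2\big)\Big).
\end{equation}

We call $u_{ij}^2$ the \emph{load} of factor $i$ on variable $j$, and define
\begin{equation}
\lambda_j=\sum_{i\in\partial j}u_{ij}^2-1,\qquad H_i=-\tfrac12u_i^T\hat Q_iu_i.
\end{equation}
Thus $\lambda_j$ is the excess load of a variable, and $H_i$ is, to leading order, the drift of $f_i$ when $E=0$. When $\lambda=0$, accepting a noise of size $\eta$ in $f_i$ frees a capacity of order $\eta$ in Eq.~(\ref{cap}). The control $E$ uses capacity quadratically and produces drift linearly. This is what makes the error decrease.

\subsection{The initial state}

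We divide the players into a \emph{core}, a layer of \emph{insulators} who play $+1$, and \emph{active} players. For an active $i$ adjacent to an insulator, $f_i$ refers to the corresponding half-table. Once this division is made, $x_{\partial i}$, $g_i$, $Q_i$ and $\lambda_j$ involve only active variables and factors.

A \emph{state} $(x,s)$ assigns strategies and speeds to the active players. Its \emph{distance} from a reference profile $x^*$ is the maximum of $|x_{\partial i}-x^*_{\partial i}|$ over all players $i$ and of $|\log s_j|$ over active $j$. It is \emph{admissible} if this distance is at most $K^{-0.06}$.

\textbf{Lemma (5)}:
\emph{With high probability one can compute, in linear time, a division and a profile $x^*$ with the following properties.}
\begin{itemize}
\item[(i)] \emph{All but $K^{-200}N$ players are active. An active player has no neighbor in the core and at most one insulator neighbor. Each component of the core has at most $\frac15\log_KN$ vertices.}
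\item[(ii)] \emph{For active $i$, the table is typical, $|x^*_{\partial i}|^2\le\log K+\frac23$, $f_i$ is $K^{-0.4}$-good at $x^*$, and $|f_i(x^*)|\le K^{-0.93}$. For active $j$, $|x_j^*|\le K^{-0.4}$ and, at unit speeds, $|\lambda_j|\le K^{-0.4}$.}
\item[(iii)] \emph{In every admissible state, $+1$ is a strict best response of each insulator, whatever the core plays.}
\end{itemize}

Put $\gamma=K^{-0.05}$. By Lemma (1a), in every admissible state all active factors are $\gamma$-good and have derivatives $O^*(1)$. Also $|x_j|\le1/2$, so admissible states are valid mixed strategies.

\subsection{Reducing the error}

In the next three lemmas $t\le t_0$, and the given state has distance $O(K^{-0.07})$ from $x^*$. The first lemma balances the loads on average by changing speeds.

\textbf{Lemma (6)}:
\emph{For each active $i$ let $\bar g_i$ be the gradient of $f_i$ at some admissible point, which may depend on $i$. Compute $\bar u$ and $\bar\lambda$ from these vectors, and suppose $|\bar\lambda|_\infty\le t^{0.07}$. Repeat the update $s_j\leftarrow s_je^{-\bar\lambda_j/10}$, simultaneously for all $j$, $\lceil\log^2(1/t)\rceil$ times. The final excess $\bar\lambda'$ and the total change $\varphi$ of $\log s$ satisfy}
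\[
|\bar\lambda'|_\infty\le t^{0.07},\qquad\|\bar\lambda'\|_p\le t^{10},\qquad
|\varphi|_\infty\le t^{0.06},\qquad\|\varphi\|_p\lesssim\|\bar\lambda\|_p .
\]

The second lemma turns errors that are small on average into errors that are small everywhere.

\textbf{Lemma (7)}:
\emph{Let $0\le t'\le t$, $e_i=f_i+t'H_i$ and $\nu=K^{0.83}t^{3/2}$. Let $\bar u_i$ be unit vectors with $|\bar u_i-u_i|\le t^{0.06}$, equal to $u_i$ outside a set $\mathcal D$ of at most $t^{2p}N$ factors. Let $\bar\lambda$ be their excess load. Suppose $e$ and $\bar\lambda$ have supremum norms at most $t^{0.06}$ and $p$-norms at most $\nu$. Then one can move $x$, by $O(t^{0.06})$ on each neighborhood, so that all $|e_i|$ and $|\lambda_j|$ are at most $K^{0.03}\nu$.}

Call a state \emph{ready at time $t$} if, for all active $i$ and $j$,
\begin{equation}\label{ready}
|f_i+tH_i|\le K^{0.9}t^{3/2},\qquad|\lambda_j|\le\sqrt{Kt}.
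\end{equation}
Here $f_i+tH_i$ predicts the value of $f_i$ after walking for a further time $t$.

\textbf{Lemma (8)}:
\emph{Let $N$ be large, $t\ge\frac12(\log N)^{-3/4}$ and $t'\in\{t/2,0\}$. From a state that is ready at time $t$, a procedure using $Nt^{-O(1)}$ operations reaches, with probability at least $1/2$, a state in which}
\[
|f_i+t'H_i|\le K^{0.86}t^{3/2},\qquad|\lambda_j|\le K^{0.86}t^{3/2}
\]
\emph{for all active $i,j$. Each $x_{\partial i}$ and each $\log s_j$ changes by $O(t^{0.06})$, with an absolute constant. If $t'=t/2$, the new state is ready at time $t/2$.}

\emph{Proof of Theorem (1).}
The profile $x^*$ with unit speeds is ready at time $t_0$, since $|H_i|\lesssim1$ and $K^{0.9}t_0^{3/2}=K^{-0.9}$. Use Lemma (8) to halve $t$ until $t\le(\log N)^{-3/4}$ for the first time, and then apply it once with $t'=0$. Success can be checked, so we allow $\log N$ attempts at each stage. The total distance traveled is $O(t_0^{0.06})=O(K^{-0.072})$, so the lemmas apply throughout.

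At the end every active player has $|F_i|\le K(\log N)^{-9/8}\le1/\log N$. Every insulator plays a strict best response.

Each component of the core is a separate game, because its outside neighbors play $+1$. It has an exact equilibrium. Rounding this equilibrium to a grid of mesh $1/(K\log N)$ containing $\pm1$ gives a $(1/\log N)$-well-supported one. By (G3) the component has at most one cycle. Finding such a grid point is therefore a constraint problem of bounded treewidth with domains of size $O(\log N)$, and dynamic programming solves it as in Ref.~\cite{KLS}. \hfill$\square$

Theorem (2) follows by halving $t$ forever. The details are in Appendix \ref{app}.

\section{Global graphical games}\label{S4}

Ref.~\cite{RRZ} proposed two global payoffs, one depending on the magnetization and one on the parity. With both present, player $i$ receives
\begin{equation}\label{glob}
M_i(\sigma_i|\sigma_{\partial i})+h\,\sigma_i\,\frac1N\sum_j\sigma_j+h'\prod_j\sigma_j .
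\end{equation}

\textbf{Theorem (3)}:
\emph{Under the assumptions of Theorem (1), and with the same running time, one finds with high probability a single profile that is a $(2/\log N)$-well-supported equilibrium of the game (\ref{glob}) for all $|h|,|h'|\le N^{1/3}$.}

\emph{Proof.}
Draw independent uniform signs $\varepsilon_j$, and exchange the names of the two actions of $j$ when $\varepsilon_j=-1$. The relabeled local game has the original law and is independent of the signs. Run the algorithm on it to get $x'$, and output $x_j=\varepsilon_jx_j'$.

The global terms change $F_i$ by
\[
\frac{2h}{N}\sum_{j\ne i}x_j+2h'\prod_{j\ne i}x_j .
\]
Hoeffding's inequality gives $|\sum_jx_j|\le\sqrt N\log N$ with high probability. The product is at most $2^{-N/2}$ in absolute value, since active players have $|x_j|\le1/2$. Both terms are therefore $o(1/\log N)$. \hfill$\square$

\section{Conclusion}\label{S5}

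For two actions, i.i.d.\ bounded nondegenerate payoffs and a sufficiently large fixed degree, we have shown the following.
(i) On random regular graphs, equilibria of vanishing error for every player can be found in nearly linear time, although a constant error is PPAD-hard in the worst case.
(ii) On the infinite tree, an exact equilibrium can be selected as a factor of i.i.d.
(iii) The finite-graph result survives global interactions through the magnetization and the parity.

The constant $K_0$ given by the proof is enormous, and the case $K=3$ simulated in Ref.~\cite{RRZ} remains open. We do not obtain exact equilibria on finite graphs, because our analysis of Eq.~(\ref{cav}) needs a tree of depth about $1/t$. We also make no attempt to optimize the total payoff.

\appendix

\section{More details on Lemmas (1) to (8) and Theorem (2)}\label{app}

We use the standard concentration inequalities of Ref.~\cite{Ver} and the Burkholder--Davis--Gundy inequality. If a variable has $L^q$ norm $O^*(Z)$ for every fixed $q$, then it is $O^*(Z)$ w.o.p., and the maximum of $K^{O(1)}$ such variables obeys the same moment bounds.

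\textbf{On Lemma (1)}:
Write $f=K^{-1}\sum_Jc_J\prod_{j\in J}x_j$. The $c_J$ are orthonormal, and every linear combination of them has subgaussian norm at most a constant times its standard deviation. The covariance $K^{-2}\prod_j(1+x_jy_j)$ consists of the squarefree terms in the expansion of $K^{-2}e^{x\cdot y}$. Hence, for unit vectors $v_1,\dots,v_k$,
\begin{equation}\label{var}
\mathrm{Var}\,\nabla^kf(x)[v_1,\dots,v_k]\le C_k(1+|x|^2)^k\,\theta(x)^2/K .
\end{equation}
Apply Dudley's bound to this process on $\{|x|^2\le n\}$, for each integer $n\le\log K+2$. The index set has dimension at most $5K$, and Eq.~(\ref{var}) for $k$ and $k+1$ controls the increments. This proves (a).

For (b), put $V=\prod_j(1+x_j^2)=K\theta^2(1+O^*(\kappa^2))$. For sets of indices $J$ and $J'$,
\[
\mathbb E\,\partial_Jf\,\partial_{J'}f=\frac{V}{K^2}\prod_{j\in J\cap J'}\frac1{1+x_j^2}\prod_{j\in J\triangle J'}\frac{x_j}{1+x_j^2}.
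\]
This gives the variances, and hence the bounds on $f$ and on the entries. It also shows that the expected Gram matrix is within $O^*(\kappa\theta^2)$ of $\theta^2I$.

By Eq.~(\ref{var}), each Gram entry is a quadratic form in $\xi$ of rank $O(K)$ and operator norm $O^*(\theta^2/K)$. The Hanson--Wright inequality bounds its fluctuations by $O^*(\theta^2/\sqrt K)$.

Finally, each coefficient of $g_j$ as a linear form in $\xi$ is at most $2^{1-K/2}e^{\kappa K}=o(1)$ times the standard deviation of $g_j$. The central limit theorem gives $\mathbb E\sum_j|g_j|=(\sqrt{2/\pi}+o(1))\theta\sqrt K$, and $\sqrt{2/\pi}>0.797$. This sum is convex and $O^*(\theta)$-Lipschitz in $\xi$, so Talagrand's inequality completes the proof.

\textbf{On Lemma (2)}:
Property (G1) follows from Friedman's theorem \cite{Fri}. The first part of (G3) is in Ref.~\cite{LS}, and the second follows by counting short cycles. For (G2), the expected number of violating $n$-sets in the configuration model is at most
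$(eN/n)^n(2eKn/N)^{1.01n}$. The sum of these terms over $n\le K^{-200}N$ is $o(1)$.

Property (G2) holds in $\hat G$ with $1.02$ in place of $1.01$. Indeed, it suffices to consider subgraphs of minimum degree at least two. For these, edges minus vertices equals $\frac12\sum(\deg-2)$, which is at most twice the same quantity for the projection to $G$.

Start with $W=\mathcal S$. If some $v$ violates closedness, add $v$ and two offending paths, stopped when they first meet $W$. This adds $n\le7$ vertices and at least $n+1$ edges, all in one component. So each component $C$ spans at least $\frac87|C\setminus\mathcal S|$ edges. As long as $|W|\le K^{-200}N$ it spans at most $1.02|C|$, which gives $|C|\le10|C\cap\mathcal S|$. The process therefore stops before reaching that size. Each addition requires new checks only within a bounded distance. Properties (H1) and (H2) are instances of closedness.

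For (H3), let $R'\subseteq R$. Call a variable shared if it has at least two factors in $R'$, and let $m$ count the edges from $R'$ to shared variables. Then $m\le1.02(|R'|+m/2)$, so $m\le2.1|R'|$. Thus at least $30\%$ of the factors in $R'$ have at most two shared variables. Give these factors their unshared variables and remove them. Start with $R'=R$ and repeat. No variable is given twice, and any left over can be assigned to an arbitrary adjacent factor of $R$.

\textbf{On Lemma (3)}:
On a tree, the messages entering a vertex depend on disjoint sets of Gaussians. Induction gives $\mathrm{Var}\,b^n_{i\to j}=\beta_{ij}$ and $\mathrm{Var}\,a^n_{j\to i}=1$, and proves the independence statements.

We claim that $\mathrm{Var}(b^{n+1}_{i\to j}-b^n_{i\to j})\le2\beta_{ij}(1-\eta)^n$. This holds for $n=0$. The inductive step follows from
\[
\frac{\sum_{i'\ne i}\beta_{i'k}}{1-\beta_{ik}}\le\frac{1-\eta-\beta_{ik}}{1-\beta_{ik}}\le1-\eta .
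\]
It remains to note that $X_j-(B_ia_i)_j=b^L_{i\to j}-b^{L+1}_{i\to j}$.

\textbf{On Lemma (4)}:
Let $P=\Lambda B$. Since $Eu=0$,
\[
P^2=I-(1-\eta^2)uu^T+2E+E^2,\qquad\Lambda_j^2=\rho_j^2+\eta^2u_j^2+|E_j|^2=\rho_j^2+O(\chi).
\]
The off-diagonal part of row $j$ of $P$ has squared norm $(1-\eta)^2u_j^2\rho_j^2+|E_j|^2$, which gives Eq.~(\ref{load}). Next, $B^TSg=c^{-1}P\Lambda^{-1}\rho u$ and $Pu=\eta u$, which gives Eq.~(\ref{noise}). The left side of Eq.~(\ref{drift}) equals $\frac12\langle\tilde Y,P^2\rangle$ with $\tilde Y=\Lambda^{-1}SYS\Lambda^{-1}$. This matrix has zero trace, and $\|\tilde Y-\hat Y\|=O(\chi\|Y\|)$. Substituting $P^2$ proves the lemma.

We record two facts for later use. The first concerns Eq.~(\ref{udef}). It reads $u_j=\psi(cz_j)$, where $z=Sg$, $\psi(y)=y+O(y^3)$, and $c$ is fixed by $|u|=1$. If $|z|=1+O(\gamma)$ and $|z|_\infty=O(\gamma)$, differentiating the normalization gives $dc=O(|dz|)$. Therefore
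\begin{equation}\label{du}
du_j=(1+O(\gamma))\,dz_j+O(|u_j|\,|dz|).
\end{equation}
In particular, on admissible states,
\begin{equation}\label{dH}
|\Delta H_i|\lesssim|\Delta x_{\partial i}|+\max_{j\in\partial i}|\Delta\log s_j| .
\end{equation}

The second fact is a Taylor expansion along the walk. Consider steps at scale $t\le t_0$, with $\eta\ge t$ and total duration at most one. Take a factor with a typical table to which Lemma (3) applies, and put $Z=\sqrt\delta\,SB_ia_i$. Call a step \emph{normal} for this factor if $|Z|\le t^4$ and $|\sqrt\delta\,SX_{\partial i}-Z|\le t^{20}$. Since $K\delta\le t^9$ and $(1-\eta)^L\le\exp(-t^{-0.1})$, the probability of an abnormal step is smaller than every power of $t$.

While the steps are normal and $x_{\partial i}$ stays in $\mathcal B$, we have for $\phi=f_i$ or $\phi=\partial_jf_i$
\begin{equation}\label{ito}
\Delta\phi=\sum_{\rm steps}\nabla\phi\cdot Z+\frac\delta2\sum_{\rm steps}\langle\nabla^2\phi,SB_iB_i^TS\rangle+\text{remainder}.
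\end{equation}
The running maximum of the remainder has $L^q$ norm $O^*(t^2)$ for every fixed $q$. Indeed, the cubic terms and the message errors contribute $O^*(t^{12})$ per step, and the centered quadratic terms form a martingale of size $O^*(K\sqrt\delta)$. Each $\phi$ is multilinear, so Eq.~(\ref{drift}) applies to the second sum.

\textbf{On Lemma (5)}:
\emph{A first walk.} Start all players at $x=0$, with unit speeds. Walk for time $\log K/K$ at scale $t_0$, with $E=0$ and $\eta=K^{-0.45}$. A factor may \emph{retire}, after which it requests $B=I$.

A factor retires at the start if its table is atypical or its ball of radius $2L+4$ is not a tree. It retires later after an abnormal step, or if $|x_{\partial i}|^2>\log K+\frac12$, or if $|g_i|_\infty\ge K^{-0.48}|g_i|$. Before each step we also retire all factors of any variable whose load from unretired factors exceeds $1+\eta/2$. By Eq.~(\ref{load}), condition (\ref{cap}) always holds.

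Consider a vertex whose ball of radius $2L+10$ is a tree, and the factors within distance three of it. Let $A_i(\tau)$ be the sum of the vectors $\sqrt\delta\,a_i$ up to time $\tau$. By Lemma (3), $A_i$ is a standard Gaussian walk independent of all the tables. There are $K^{O(1)}$ steps. So w.o.p., at all steps, $|A_i|^2=K\tau+O^*(\kappa)$, $|A_i|_\infty\le\kappa$, and Lemma (1b) holds at $A_i$. Up to a factor $1+O^*(\kappa)$, $\theta(A_i)$ equals $\theta_\tau=e^{K\tau/2}/\sqrt K$.

The derivative $g_{ij}(A_i)$ does not depend on coordinate $j$. By the last part of Lemma (3), the other coordinates of the walks $A_i$, $i\in\partial j$, are jointly independent of the tables. Conditioning on them and using Bernstein's inequality gives, w.o.p.,
\begin{equation}\label{free}
\sum_{i\in\partial j}g_{ij}(A_i)^2=\theta_\tau^2\,(1+O^*(\kappa)).
\end{equation}

We compare $x_{\partial i}$ with $A_i$ up to and including the retirement of $i$. Each martingale below is stopped when a previously established bound fails. Since $\|B_i-I\|_F=O(1)$ and $\tau\lesssim1/K$, we have w.o.p.\ $|x_{\partial i}-A_i|\lesssim K^{-1/2}$. So $f_i/\theta_\tau$ is $O^*(\kappa)$-good at $x$. In particular, $|u_i|_\infty\lesssim\kappa$ and $|u_i\cdot Q_{ij}|\lesssim\kappa\theta_\tau$, where $Q_{ij}$ is row $j$ of $Q_i$. It follows that
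\[
|B_i^TQ_{ij}(x)-Q_{ij}(A_i)|\lesssim\kappa\theta_\tau .
\]

Subtract the expansions (\ref{ito}) of $\partial_jf_i$ along the two walks. The last display bounds the martingale coefficient, and the drift is $O^*(\theta_\tau)$. Hence, w.o.p.,
\[
|g_{ij}(x)-g_{ij}(A_i)|\lesssim\kappa^2\theta_\tau .
\]
Together with Eq.~(\ref{free}), this bounds the load from unretired factors by $1+O^*(K^{-0.48})$. The matching lower bound holds if no factor of the variable has retired. Thus w.o.p.\ no retirement rule is triggered at or next to our vertex. At the final time $\theta_\tau=1$, and Eqs.~(\ref{noise}), (\ref{drift}) and (\ref{ito}) give
\[
|f_i|\lesssim|f_i(0)|+\eta K^{-1/2}+K^{-1}\lesssim K^{-0.95}.
\]

Call a factor \emph{clean} if at the end it is unretired and $K^{-0.48}$-good, with $|f_i|\le K^{-0.94}$. Call a variable clean if all its factors are clean, $|x_j|\le K^{-0.48}$ and $|\lambda_j|\le K^{-0.47}$. We have shown that a vertex with a tree neighborhood is clean w.o.p. This event depends on a ball of bounded radius, so the number of unclean vertices has variance $O(N)$. With high probability it is at most $K^{-300}N$.

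\emph{The core.} With high probability at most $K^{-300}N$ tables are atypical. Let the core be their hull in $G$, and let the insulators be its outside neighbors. By closedness, an insulator has one neighbor in the core and $K-1$ active neighbors. Also, an active player has at most one neighbor that is an insulator or is adjacent to one.

A table is atypical with probability at most $K^{-1000}$. So the probability that some connected $n$-set has at least $n/10$ atypical tables is at most
\begin{equation}\label{animal}
N(eK)^n\,2^nK^{-100n}.
\end{equation}
Summing over $n>\frac15\log_KN$ and using Lemma (2) proves (i).

\emph{Resetting.} In $\hat G$, let $\mathcal S$ contain the unclean vertices and both copies of every player within distance two of the core. Take $W$, $R$ and the owners from Lemma (2). We make three changes.

First, set every active variable of $\partial R$ to $\sqrt{\log K/K}$. Each active factor of $R$ is now at $x^\circ$.

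Second, each active $i\in R$ moves the variables it owns by a vector $v_i$. We take $v_i$ to be a combination of $g_i$ and the rows $Q_{ij}$, restricted to these variables, where $j$ runs over the at most two active variables that $i$ does not own. We require, at $x^\circ$,
\[
f_i+g_i\cdot v_i=0,\qquad g_{ij}+Q_{ij}\cdot v_i=K^{-1/2}.
\]
The matrix of this system is $I+O^*(\kappa)$. Hence $|v_i|\lesssim\kappa$ and $|v_i|_\infty\lesssim\kappa^2$.

Third, consider an insulator. Let $f^\pm$ be the half-tables given by the two actions of its core neighbor, with gradients $g^\pm$ at $x^\circ$. Add $K^{-0.01}(g^++g^-)$ to its active variables. These sets of variables are disjoint for different insulators. Since $g^\pm\cdot(g^++g^-)\ge\frac12-o(1)$, Taylor's formula gives $f^\pm\ge K^{-0.01}/3$. Both values stay positive after a move of size $K^{-0.06}$, which proves (iii).

Let $x^*$ be the result. Besides $v_i$, an active factor in $R$ sees at most three coordinate changes from $x^\circ$, each of size $O^*(\kappa)$. It is therefore $O^*(\kappa)$-good, and its prescribed values of $f_i$ and $g_{ij}$ hold up to $O^*(\kappa^2)$. A factor outside $R$ was clean, and by (H1) it sees at most one change, of size $O^*(K^{-0.48})$. So its $f_i$ and each $u_{ij}$ change by $O^*(K^{-0.96})$.

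For an active variable in $W$, all but at most two factors have load $K^{-1}(1+O^*(K^{-0.48}))$, and the others have load $O^*(\kappa^2)$ or are inactive. A variable outside $W$ was clean and has at most one factor in $R$. In both cases $|\lambda_j|\lesssim K^{-0.46}$. This proves (ii).

\textbf{On Lemma (6)}:
We drop the bars. Put $\ell_{ij}=u_{ij}^2$ and $\omega_{ij}=\ell_{ij}(1-\ell_{ij})/(1-2\ell_{ij})$. Differentiating Eq.~(\ref{udef}) gives
\[
d\ell_{ij}=2\omega_{ij}\Big(d\log s_j-\frac{\sum_k\omega_{ik}\,d\log s_k}{\sum_k\omega_{ik}}\Big).
\]
Thus $d\lambda=2\mathcal L\,d\log s$, where $\mathcal L$ is the symmetric graph Laplacian with weights $\sum_i\omega_{ij}\omega_{ik}/\sum_l\omega_{il}$. One update replaces $\lambda$ exactly by $T\lambda$, where $T=I-\frac15\mathcal L_{\rm av}$ and $\mathcal L_{\rm av}$ is the average of $\mathcal L$ along the update.

The matrix $T$ is symmetric and stochastic, with diagonal at least $1/2$. Hence $|\lambda|_\infty$ does not increase. By induction, the speeds remain admissible and $|\varphi|_\infty\le t^{0.06}$. Also $\sum_j\lambda_j=0$, since active factors and variables are equally many and each $u_i$ is a unit vector.

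Let $V$ contain at most half of the active variables. If $|\partial i\cap V|\le0.55K$, goodness and the Cauchy--Schwarz inequality give
\[
\sum_{j\notin V}\ell_{ij}\ge(0.78-\sqrt{0.55})^2>10^{-3}.
\]
By (G1), at most $3600|V|/K$ factors have $|\partial i\cap V|>0.55K$. The total load on $V$ is at least $|V|/2$. So the weight of $T$ leaving $V$ is at least an absolute constant times $|V|$, and Cheeger's inequality \cite{LSo} gives an absolute spectral gap $c>0$.

A product of $n$ such matrices, composed with centering, has $\ell^2$ norm at most $(1-c)^n$ and $\ell^\infty$ norm at most $2$. By interpolation its $\ell^p$ norm is at most $2(1-c)^{2n/p}$. Taking $n=\lceil\log^2(1/t)\rceil$ bounds $\|\lambda'\|_p$, and summing over $n$ bounds $\|\varphi\|_p$.

\textbf{On Lemma (7)}:
Call $|e_i|$ the error of factor $i$ and $|\bar\lambda_j|$ the error of variable $j$. Put $\nu_n=K^{-0.01n}t^{0.06}$. Round $n$ starts with all errors at most $\nu_n$, and is performed if $\nu_n>K^{0.03}\nu$. Round $0$ is always performed. After it we replace $\bar u$ by the true vectors $u$.

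Let $\mathcal S_n$ contain the vertices with error above $\nu_{n+1}/2$, together with $\mathcal D$ if $n=0$. We check below that Lemma (2) applies. Take its $W$, $R$ and owners. Each active $i\in R$ has the target $e_i=0$. For each active variable $j$ that it does not own, it also has the target
\[
u_{ij}=\begin{cases}\bar u_{ij}/\sqrt{1+\bar\lambda_j},&j\in\mathcal S_n,\\ \bar u_{ij},&j\notin\mathcal S_n,\end{cases}
\]
where the right side is evaluated at the start of the round. All targets are within $2\nu_n$ of the current values.

Factor $i$ moves its owned variables by a combination of $g_i$ and the rows $Q_{ij}$, again evaluated at the start, with one coefficient for each target. Inactive owners make no move. By Eqs.~(\ref{du}) and (\ref{dH}), $\nabla e_i$ and $\nabla u_{ij}$ are within $O^*(\gamma)$ of $g_i$ and $Q_{ij}$ in Euclidean norm. These vectors are nearly orthonormal. Other owners move at most two variables of $i$, each by at most $3\gamma$ times the largest coefficient.

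The map from all coefficients to all target quantities therefore has Jacobian $I+O^*(\gamma)$ in the $\ell^\infty$ operator norm. A contraction iteration meets all targets with coefficients at most $3\nu_n$. It may be stopped at accuracy $t^{10}$ without affecting the estimates. Each neighborhood moves by $O(\nu_n)$, and each single variable by $O(\gamma\nu_n)$.

Factors in $R$ now have no error. By (H1), other values $e_i$ change by $O^*(\gamma\nu_n)$. For a variable $k$ there are two cases.

If $k\in W$, all its active factors except its owner meet their targets. The owner's load differs from its initial value $\bar u_{ik}^2$ by $O^*(\gamma\nu_n)$. So the new excess is $O^*(\gamma\nu_n)$ if $k\in\mathcal S_n$, and is $\bar\lambda_k+O^*(\gamma\nu_n)$ otherwise.

If $k\notin W$, (H2) allows one exceptional factor, whose load changes by $O^*(\gamma\nu_n)$. In every other factor of $k$, only $x_k$ can have moved. This leaves $g_{ik}$ unchanged, so by Eq.~(\ref{du}) the load is multiplied by $1+O^*(\gamma\nu_n)$. The total change is again $O^*(\gamma\nu_n)$.

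Since $\gamma=K^{-0.05}$, all errors are now at most $\nu_{n+1}$.

It remains to bound $|\mathcal S_n|$. A round changes errors only within distance four of its hull, that is, at no more than $20K^4|\mathcal S_n|$ vertices. Markov's inequality for the original errors and the bound on $|\mathcal D|$ give
\[
|\mathcal S_n|\le3N(2\nu/\nu_{n+1})^p+20K^4\sum_{m<n}|\mathcal S_m| .
\]
The first term grows by a factor $K^{1000}$ per round. By induction,
\[
|\mathcal S_n|\le4N(2\nu/\nu_{n+1})^p\le4N(2K^{-0.02})^p\le K^{-210}N,
\]
as needed. There are $O(\log(1/t))$ rounds, and their moves sum to $O(t^{0.06})$.

\textbf{On Lemma (8)}:
\emph{The procedure.} A superscript $0$ denotes the initial state. Put
\[
y_i=-\frac{f_i^0+tH_i^0}{t-t'},\qquad\text{so that}\qquad|y_i|\le2K^{0.9}\sqrt t .
\]
We walk for time $t-t'$ at scale $t$ on the active part of $\hat G$, clipping each $x_j$ to within $2t^{0.49}$ of $x_j^0$.

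A factor retires at the start if its ball of radius $2L+4$ is not a tree. It retires after a step that is abnormal, or that makes one of its quantities $|x_j-x_j^0|$ or $|g_{ij}-g^0_{ij}|$ exceed $t^{0.49}$. Let $\bar g_i$ be the current gradient of an unretired factor. For a retired factor, $\bar g_i$ is frozen at its last value before retirement, so that $m_i=|\bar g_i-g_i^0|_\infty\le t^{0.49}$ always holds.

Before each step, and once at the end, we compute the speeds by applying Lemma (6) to the vectors $\bar g_i$, starting each time from $s^0$. We then retire all factors of any variable with $\bar\lambda_j>\eta/2$, where $\eta=K^{0.82}t$.

Lemma (6) does apply. At speeds $s^0$, Eq.~(\ref{du}) gives $|\bar u_{ij}-u^0_{ij}|\lesssim m_i(1+\sqrt K|u^0_{ij}|)$. By Cauchy--Schwarz, the excess before balancing satisfies
\begin{equation}\label{lam}
|\bar\lambda_j|\lesssim\sqrt{Kt}+\sqrt K\max_{i\in\partial j}m_i .
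\end{equation}
Since $\sqrt K\,t^{0.49}\le t^{0.073}$, the excess is at most $t^{0.07}$.

Retired factors request $B=I$. An unretired factor uses Eq.~(\ref{Bdef}) at the current state, with the following control. Solve
\[
\big(I+uu^T-2\,\mathrm{diag}(u_j^2)\big)w=\hat Qu ,
\]
and let $\Pi$ be $\hat Q$ minus the off-diagonal part of $uw^T+wu^T$. Then $\Pi u=0$ and $\|\Pi\|\lesssim1$. By goodness, $\langle\hat Q,\Pi\rangle=\|\hat Q\|_F^2-O^*(1)\ge K/2$. Set $E=y_i\Pi/\langle\hat Q,\Pi\rangle$, so that
\[
\langle\hat Q,E\rangle=y_i,\qquad\|E\|\lesssim K^{-0.1}\sqrt t,\qquad\|E\|_F\lesssim K^{0.4}\sqrt t .
\]
By Eq.~(\ref{load}),
\[
\sum_i\beta_{ij}\le(1-\eta)^2(1+\eta/2)+O^*(K^{0.8}t)\le1-\eta,
\]
so Eq.~(\ref{cap}) holds. Since $t\le K^{-1.2}$, we have $\chi\lesssim K^{0.44}t$, and the error term of Eq.~(\ref{drift}) is $O^*(K^{0.22}\sqrt t\,\|Y\|)$.

\emph{Few factors retire.} Apply Eq.~(\ref{ito}) to $\partial_jf_i$. Its martingale has coefficient $O^*(1)$, and its total drift is $O^*(t(1+|y_i|))=O^*(\sqrt t)$. Up to retirement and along normal steps, the running maxima of $|g_{ij}-g_{ij}^0|$ and $|x_j-x_j^0|$ therefore have $L^q$ norm $O^*(\sqrt t)$ for every fixed $q$. Taking $q=10^3p$, the probability that a given factor retires after a step is at most $t^{4p}$.

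Each balancing leaves at most $t^{9p}N$ variables with $\bar\lambda_j>\eta/2$, and there are $O(t^{-9})$ balancings. Since $2L+4\le(\log N)^{0.9}$, at most $\sqrt N$ factors retire at the start. So the final retired set $\mathcal D$ satisfies $\mathbb E|\mathcal D|\le t^{3p}N$.

\emph{The remaining errors are small.} For a random vector $v$, call $(\mathbb E\|v\|_p^p)^{1/p}$ its size. By Eq.~(\ref{lam}) and the moment bounds above, the excess before each balancing has size $O^*(\sqrt{Kt})$. Lemma (6) gives the same bound for $\log(s/s^0)$. Taking a maximum over a neighborhood costs a factor $K^{1/p}$. By Eq.~(\ref{dH}), the vector $H-H^0$, restricted to unretired factors, has size $O^*(K^{0.51}\sqrt t)$ at each step.

For $i\notin\mathcal D$, Eqs.~(\ref{drift}) and (\ref{ito}) and the choice of $y_i$ give, at the end of the walk,
\begin{align*}
f_i+t'H_i={}&\sum_{\rm steps}g_i\cdot Z+\delta\sum_{\rm steps}(H_i-H_i^0)+t'(H_i-H_i^0)\\
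&+O^*(K^{0.22}t^{3/2})+\text{remainder}.
\end{align*}
By Eq.~(\ref{noise}), the martingale, stopped at retirement, has size $O^*(\eta\sqrt t)=O^*(K^{0.82}t^{3/2})$. The terms containing $H$ have size $O^*(K^{0.51}t^{3/2})$, and the remainder has size $O^*(t^2)$.

For every active factor, retired or not, clipping gives $|x_{\partial i}-x^0_{\partial i}|\le2t^{0.073}$. Hence $|f_i+t'H_i|$ and $|\bar u_i-u_i|$ are at most $t^{0.06}$. In particular, retired factors add at most $t^3$ to the size of $f+t'H$.

By Markov's inequality, with probability at least $1/2$ we have $|\mathcal D|\le t^{2p}N$ and $\|f+t'H\|_p\le K^{0.83}t^{3/2}$. The last balancing supplies the required bounds on $\bar\lambda$. Lemma (7) now completes the proof.

\textbf{On Theorem (2)}:
We run the same construction on the infinite tree, taking all noise from the labels. Fractions of vertices become probabilities at the root, and $\|\cdot\|_p$ becomes the $L^p$ norm at the root. Double counting becomes the mass transport principle. We check the places where finiteness was used.

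A bounded factor of i.i.d.\ can be approximated in $L^2$ by rules of finite radius. Apply these rules on random regular graphs and let $N\to\infty$. This shows that the bound (G1) holds for centered factors of i.i.d. It also shows that (G2), and its version in $\hat G$, hold for factor of i.i.d.\ sets of density below $K^{-200}/2$. Cheeger's inequality holds for reversible kernels on general probability spaces \cite{LSo}, so Lemma (6) is unchanged.

We build hulls in rounds. A violating vertex performs its addition when its fresh label is the largest within distance $10$. Every persistent violation is eventually treated, so the union is closed. One round multiplies the density by at most $2K^4$, so the edge count of Lemma (2) applies inductively and bounds the density of the hull by ten times that of $\mathcal S$. In the choice of owners, the density of remaining factors decays geometrically, so each factor is almost surely removed. Arbitrary choices are made using the labels.

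Every finite subset of the core is produced by finitely many additions from finitely many atypical players. An infinite component through a vertex would thus give arbitrarily large connected sets through it in which a tenth of the tables are atypical. By Eq.~(\ref{animal}) without the factor $N$, this has probability zero. In each component we order the players by their labels and choose the lexicographically smallest exact equilibrium.

The estimates in the proof of Lemma (8) hold in expectation, and on the tree they are directly the hypotheses of Lemma (7). No repeated attempts are needed. There are no cycles, so no lower bound on $t$ is needed either.

We can therefore halve $t$ indefinitely. The moves $O(t^{0.06})$ are summable, so the strategies converge uniformly to an admissible factor of i.i.d. By Eq.~(\ref{ready}), every active player has $f_i=0$ in the limit. The insulators and the core also play best responses, so the limit is an exact Nash equilibrium.

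Finally, the conditional expectation of $x_i$ given the payoffs and labels within distance $r$ converges to $x_i$ in $L^1$. Regret is a Lipschitz function of $x_i$ and $x_{\partial i}$. For large $r$ this conditional expectation is the required local rule. \hfill$\square$

\end{document}
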